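# Knightian Analysis of Arbitrary Mechanisms in Auctions with Gross Substitutes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study auctions of $m$ distinct goods in which the players know their own valuations only up to an additive $\delta$, and avoid dominated strategies. For unrestricted valuations, the VCG mechanism is known to lose about $2^m\delta$ of social welfare in the worst case.

We prove that an exponential loss is unavoidable even without complementarities. Every finite mechanism, probabilistic or not, has worst-case loss $\Omega(2^{m/5}/m^2)\,\delta$ for two players with *gross substitutes* valuations and values up to $2^{O(m^2)}\delta$. This holds although one player knows his valuation exactly and the other is uncertain about *a single good*. The same bound holds, at the worst pair of signals, in every Bayesian equilibrium of every mechanism for an auction whose values are within $\delta$ of private.

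Finally, consider the valuation classes that contain the additive valuations and are closed under non-negative combinations, renaming goods, and adding worthless goods. Among them, only the additive class has finite mechanisms that lose at most a polynomial multiple of $\delta$, however large the values.

# 1 Introduction

Chiesa, Micali and Zhu found a sharp contrast in the behavior of VCG when Knightian players choose undominated strategies. For $m$ identical goods with non-increasing marginal values, it loses at most $2m\delta$ [CMZ15]. It is also robust in single-parameter domains [CMZ14b]. For $m$ distinct goods with unrestricted valuations, it may lose $(2^m-3)\delta$ [CMZ14a].

Where is the boundary? The negative example concerns one mechanism and uses $2^m-1$ separately uncertain bundle values. The valuations in the multi-unit result are gross substitutes, the condition that usually separates well-behaved auctions from the rest [KC82]. One may therefore hope for a robust mechanism when the goods are substitutes, or when few numbers are uncertain.

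In this paper we show that both hopes fail, even together, for all finite mechanisms. We also locate the boundary exactly among the classes described in the abstract.

**Earlier work.** To our knowledge, the published lower bounds that apply to all finite mechanisms are those of [CMZ12] for one good and of [CMZ15] for identical goods. The latter is essentially $2m\delta(1-1/n)$ for $n$ players, and so is linear in $m$.

We obtain our Knightian bound from a Bayesian one with interdependent values. Yamashita [Yam15] also bounds undominated-strategy performance through Bayesian incentive constraints, and Lopomo, Rigotti and Shannon [LRS09] relate Knightian incentive constraints to ex-post ones. Jehiel and Moldovanu [JM01] showed that interdependence generically precludes exact efficiency when signals are multidimensional. Our Theorem 2 shows that the inefficiency can be exponentially larger than the interdependence.

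Summing incentive constraints around a cycle is due to Rochet [Roc87]. The nested intervals in our construction are in the spirit of the lower bounds for parametric shortest paths [Car83, MS01]. Those bounds vary one parameter linearly, which gives only quasi-polynomially many optimal paths (see [GR19]). We get exponentially many by letting the two players' values oscillate at many frequencies.

# 2 Model

There are $n\ge2$ players and $m$ goods. An allocation $A$ gives disjoint bundles $A_1,\dots,A_n$ to the players, and may leave goods unassigned. A valuation is a function $\theta_i:2^{[m]}\to\mathbb R_{\ge0}$ with $\theta_i(\varnothing)=0$. Players are risk-neutral, and the utility of player $i$ is $\theta_i(A_i)$ minus his price. Our lower bounds allow negative prices and need no participation or budget constraint.

## 2.1 Knightian Valuation Uncertainty

We use the model of [CMZ14a].

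**Definition 2.1.** *Player $i$ knows only a* candidate set *$K_i$ that contains his true valuation. The set is* $\delta$-approximate *if $|\theta_i(S)-\theta_i'(S)|\le\delta$ for all $\theta_i,\theta_i'\in K_i$ and all bundles $S$.*

## 2.2 Social Welfare, Mechanisms, and Knightian Dominance

**Social welfare.** Let $\mathrm{SW}(\theta,A)=\sum_i\theta_i(A_i)$ and $\mathrm{MSW}(\theta)=\max_A\mathrm{SW}(\theta,A)$. The *loss* of $A$ is $\mathrm{MSW}(\theta)-\mathrm{SW}(\theta,A)$.

**Mechanisms.** A mechanism $M$ gives each player an arbitrary set of pure strategies. It maps each strategy profile to a distribution over allocations and prices, with finite expected prices. It is *finite* if all strategy sets are finite.

**Undominated strategies.** A mixed strategy $\tau_i$ is *at least as good as* a pure strategy $v_i$ for $K_i$ if it gives at least the same expected utility for every $\theta_i\in K_i$ and all pure strategies of the opponents. It *dominates* $v_i$ if, moreover, one of these inequalities is strict. We write $\mathsf{UD}_i(K_i)$ for the set of undominated pure strategies, and $\mathsf{UD}(K)=\prod_i\mathsf{UD}_i(K_i)$.

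The *worst-case loss* of $M$, on a given family of candidate sets, is the supremum of its expected loss over all profiles $K$ from the family, all $\theta\in K$, and all $v\in\mathsf{UD}(K)$.

## 2.3 Valuation Classes

**Definition 2.2.** *A* category valuation *is given by a partition of the goods into categories, a quota for each category, and a non-negative weight for each good. The value of $S$ is the largest total weight of a subset of $S$ that respects all quotas.*

A category with quota $r$ acts as $r$ identical unit-demand buyers. Hence category valuations are assignment (OXS) valuations, and so are gross substitutes [LLN06].

**Definition 2.3.** *A class of valuations, defined for every number of goods, is* closed *if it contains the additive valuations and is preserved by non-negative linear combinations, by renaming goods, and by adding worthless goods.*

Examples are the coverage, monotone submodular, subadditive, and monotone supermodular valuations. Convexity is natural here, because candidate valuations arise as expectations [CMZ14a]. The gross substitutes class is not convex, so it needs its own theorem.

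# 3 Results

Let $\Lambda_m=2^{m/5}/(2^{14}m^2)$.

**Theorem 1.** *Let $n\ge2$, $m\ge152$ and $\delta>0$. For every finite, possibly probabilistic, mechanism $M$ there are candidate sets $K$ and a profile $v\in\mathsf{UD}(K)$ such that*
$$\forall\theta\in K\qquad \mathbb E\big[\mathrm{SW}(\theta,M(v))\big]<\mathrm{MSW}(\theta)-\Lambda_m\delta .$$
*Moreover:*

- *$K_1$ consists of two category valuations that differ only by $\delta$ in the weight of one good.*
- *$K_2$ consists of one category valuation, and all other players value everything at $0$.*
- *Each category has at most five goods, and all weights are at most $2^{O(m^2)}\delta$.*
- *The categories, the quotas, the uncertain good, and a finite list containing $K$ are all fixed before $M$ is chosen.*

Theorem 1 follows from a statement about ordinary Bayesian players.

**Theorem 2.** *Let $m\ge152$ and $\delta>0$. There is a two-player auction with independent signals $s,t$, uniform on a finite set, with the following properties.*

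- *Player 2 sees $t$ and has a category valuation $w_t$.*
- *Player 1 sees $s$ and has a category valuation $u_s$, except that the weight of one fixed good is raised by an amount $\xi(s,t)\in\{0,\delta\}$.*
- *In every Bayesian Nash equilibrium (with finite expected prices) of every mechanism, finite or not, the expected loss exceeds $\Lambda_m\delta$ at some pair of signals.*

Here the designer may know the prior and all of $u$, $w$ and $\xi$. If $\xi$ were zero, VCG would lose nothing.

**Theorem 3.** *Let $\mathcal V$ be a closed class, and consider the $\delta$-approximate candidate sets in $\mathcal V$ with values at most $B$.*

*(a) If every member of $\mathcal V$ is additive, then for all $n,m,\delta,B$ some finite mechanism has worst-case loss at most $16nm\delta$.*

*(b) Otherwise there is $c_{\mathcal V}>0$ with the following property. For all large $m$, all $n\ge2$ and all $\delta>0$, there is a $B$ for which every finite mechanism has worst-case loss at least $c_{\mathcal V}\,2^{m/8}\delta/m^2$.*

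Part (a) is the case $r=1$ of an elementary upper bound.

**Proposition 4.** *Suppose that the goods are split into $b$ public blocks of at most $r$ goods each. Suppose that all candidate sets are $\delta$-approximate, and that all candidate valuations are additive across blocks and at most $B$. Then a finite deterministic mechanism, which depends on $\delta$ and $B$, has worst-case loss at most $8nb\,2^r\delta$.*

**Discussion.** Taking a single block shows that the optimal loss in the two-player setting of Theorem 1 is $2^{\Theta(m)}\delta$. If instead all players used the *same* public categories of at most five goods, the loss would be $O(nm\delta)$. The exponential loss thus appears when two players disagree on which goods are substitutes.

As in [CMZ14a], our bounds are additive and worst-case. In our instances the loss is a small fraction of MSW, and Theorem 2 does not concern the loss averaged over signals. We do not claim that the exponents $1/5$ and $1/8$ are optimal. The solution concept also matters: for regret-minimizing players, VCG performs well [CMZ14c].

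# 4 Proof of Theorems 1 and 2

The signals will range over a cycle. We build an optimization problem, the *ladder*, whose optimum changes exponentially many times when $s$ alone moves, but rarely when $s$ and $t$ move together. Each change of the first kind lets $\xi$ open a gap of order $\delta$ in the incentive constraints. A nearly efficient mechanism can close these gaps only near changes of the second kind, and there are too few of them.

## 4.1 The Ladder

Fix $k\ge30$ and set
$$q=8^k,\qquad p_j=q^{2k+4-j}\ \ (1\le j\le k+2),\qquad \sigma_j=q^{k-j}\ \ (0\le j\le k),$$
$$T=p_1,\qquad L=q\sigma_0,\qquad H=q\sigma_0T,\qquad \delta=2^{17}k^2L/2^k .$$
Then $\delta\le L$ and $p_{k+2}=qL$. Any other value of $\delta$ is obtained at the end by rescaling all valuations.

For $s\in\mathbb Z_T$, define the triangle waves
$$\varphi_0(s)=\mathrm{dist}(s,\,T/4+T\mathbb Z),\qquad \varphi_j(s)=\mathrm{dist}(s,\,p_j\mathbb Z)\quad(1\le j\le k).$$
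For $s,t\in\mathbb Z_T$, let $\lambda_j=\varphi_j(s)-\varphi_j(t)$.

Level $0$ has the options $G_0=\{o_0,c_0\}$. Level $j\in\{1,\dots,k\}$ has the options $G_j=\{o_j,c_j^+,c_j^-,e_j^+,e_j^-\}$. The options named $c$ are *continuing*.

A *path* $a=(a_0,\dots,a_k)$ picks $a_j\in G_j$ at each level, with $a_j=o_j$ whenever $a_{j-1}$ is not continuing. It *reaches* level $j$ if $a_0,\dots,a_{j-1}$ are all continuing. Its score $z_{s,t}(a)$ is the sum of the scores of its options, which are
$$z(o_j)=0,\qquad z(c_0)=\sigma_0\big(T/8-\varphi_0(s)-\varphi_0(t)\big),$$
$$z(c_j^\pm)=\sigma_j(\pm\lambda_j-p_{j+1}+2p_{j+2}),\qquad z(e_j^\pm)=2\sigma_j(\pm\lambda_j-p_{j+1}).$$

Write $z(g)=\alpha_g(s)+\beta_g(t)$, putting the constant terms in $\alpha_g$. At level $j$, each of $\alpha_g,\beta_g$ changes by at most $2\sigma_j$ per step, and by at most $\sigma_j$ if $g$ is continuing. Each is at most $\sigma_0T$ in absolute value. Therefore
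$$\sum_g\big(|\alpha_g(s)|+|\beta_g(t)|\big)\le \frac H4,\qquad \sum_g\big(|\alpha_g(s)-\alpha_g(s-1)|+|\beta_g(t)-\beta_g(t-1)|\big)\le3\sigma_0. \tag{4.1}$$

The best path is found by backward induction. Let $V_{k+1}=0$. The *worth* of $g\in G_j$ is $z(g)+V_{j+1}$ if $g$ is continuing, and $z(g)$ otherwise. Let $V_j$ be the largest worth at level $j$. Define
$$F_0=-z(c_0)-V_1,\qquad F_j=\sigma_j\Big(\big||\lambda_j|-p_{j+1}\big|-2p_{j+2}\Big)-V_{j+1}\quad(1\le j\le k).$$

**Claim 4.1.** *For $0\le j\le k$:*

*(a) $0\le V_{j+1}\le\sigma_jp_{j+2}$, and $V_{j+1}$ changes by at most $\sigma_j/2$ when $s$ changes by one.*

*(b) Some option at level $j$ is worth at least $|F_j|$ more than every other option at that level. It can be chosen to be continuing exactly when $F_j<0$.*

*Proof.* (a) We have $|\lambda_l|\le p_l/2$. Backward induction on $l\ge1$ gives $0\le V_l\le\sigma_lp_l$, and shows that $V_l$ changes by at most $2\sigma_l$ per step. Now use $\sigma_{j+1}p_{j+1}=\sigma_jp_{j+2}$ and $2\sigma_{j+1}\le\sigma_j/2$.

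(b) Level $0$ is immediate. For $j\ge1$, put $y=|\lambda_j|-p_{j+1}$ and $\rho=2\sigma_jp_{j+2}+V_{j+1}$. Then $0<\rho\le3\sigma_jp_{j+2}$.

Consider $o_j$ and the options $c_j,e_j$ whose sign is that of $\lambda_j$ (take $+$ if $\lambda_j=0$). They are worth $0$, $\sigma_jy+\rho$ and $2\sigma_jy$. After subtracting $\sigma_jy$, these become $-\sigma_jy$, $\rho$ and $\sigma_jy$. The two largest are $\rho$ and $\sigma_j|y|$, and $F_j=\sigma_j|y|-\rho$.

Each option of the other sign is worth no more than $o_j$, and no more than its counterpart. So it does not beat the second best of the three. $\square$

Let $a^*=a^*(s,t)$ be the optimal path that uses these options at the levels it reaches. If another path first differs from $a^*$ at level $j$, then $a^*$ reaches level $j$, and that path scores at least $|F_j|$ less than $a^*$.

Let $X_j(t)$ be the set of $s$ for which $a^*(s,t)$ reaches level $j$; that is, for which $F_0,\dots,F_{j-1}<0$. By Claim 4.1(a),
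$$F_0<0\ \Rightarrow\ s,t\in(0,T/2);\qquad F_j<0\ \Rightarrow\ \big||\lambda_j|-p_{j+1}\big|<3p_{j+2}\quad(j\ge1). \tag{4.2}$$

The next claim limits how often a decision of $a^*$ is close. We read $\min\{1,3L/0\}$ as $1$.

**Claim 4.2.** *For all $t$ and $0\le j\le k$,*
$$\sum_{s\in X_j(t)}\sigma_j\min\{1,\,3L/|F_j|\}\le120\cdot4^jk^2L .$$

*Proof.* We first show, for $j\ge1$, that $X_j(t)$ is covered by at most $4^{j-1}$ arcs of $\mathbb Z_T$ on which $\varphi_j$ is affine. For $j=1$ this follows from (4.2).

On such an arc, $\lambda_j$ has slope $\pm1$. By (4.2), the condition $F_j<0$ confines $s$ to two subarcs of length at most $6p_{j+2}<p_{j+1}/2$. Each contains at most one turning point of $\varphi_{j+1}$. This gives the induction step.

Next, split each arc at the points where $\lambda_j\in\{0,\pm p_{j+1}\}$. For $j=0$, split the cycle at the two turning points of $\varphi_0$. In all cases, $X_j(t)$ is covered by at most $2\cdot4^j$ arcs on which $F_j+V_{j+1}$ is affine with slope $\pm\sigma_j$. By Claim 4.1(a), $F_j$ is monotone on each arc and moves by at least $\sigma_j/2$ per step.

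Counting the two signs of $F_j$ separately, one arc contributes at most
$$2\sigma_j\Big(1+\sum_{i=1}^T\frac{6L}{i\sigma_j}\Big)\le L(14+12\ln T)\le60k^2L.\qquad\square$$

Call $t$ *regular* if, for every $1\le j\le k$, its distance from the multiples of $p_j/2$ exceeds $4p_{j+1}$. At most $18kT/q$ signals are not regular. For regular $t$, let $\eta_j=\pm1$ be the slope of $\varphi_j$ at $t$.

Say that $s$ and $t$ are *in phase* at level $j$ if their residues modulo $p_j$ both lie in $(0,p_j/2)$, or both lie in $(p_j/2,p_j)$. For regular $t$,
$$s\equiv t+d\pmod{p_j}\ \text{ and }\ |d|\le4p_{j+1}\quad\Rightarrow\quad s,t\text{ are in phase at level }j,\text{ and }\lambda_j=\eta_jd. \tag{4.3}$$

**Claim 4.3.** *If $t$ is regular, $j\ge1$ and $s\in X_j(t)$, then every option at level $j$ has the same score at $(s,t)$ as at $(s-1,t-1)$.*

*Proof.* It suffices to show that $s$ and $t$ are in phase at level $j$, since then $\varphi_j(s)$ and $\varphi_j(t)$ change equally. For $j=1$ this follows from (4.2).

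Suppose that they are in phase at level $j$, and that $F_j<0$. Then $\lambda_j\equiv\pm(s-t)\pmod{p_j}$. By (4.2), $s-t$ is within $3p_{j+2}$ of a multiple of $p_{j+1}$. By (4.3), they are in phase at level $j+1$. $\square$

Call $t$ *central* if it is regular and $\varphi_0(t)\le T/32$. At least $T/32$ signals are central. For central $t$ and $\varepsilon_2,\dots,\varepsilon_k\in\{\pm1\}$, define the *test points*
$$s^o=t+\sum_{l=2}^k\varepsilon_lp_l,\qquad s^c=s^o+\eta_kp_{k+1}.$$
There are $2^{k-1}$ of each kind. Distinct points $s^o$ are at least $p_k$ apart, so the two kinds alternate around the cycle.

**Claim 4.4.** *At a test point, every other path scores at least $qL/2$ less than $a^*$. Moreover, $a^*_k=o_k$ at $s^o$, and $a^*_k=c_k^+$ at $s^c$.*

*Proof.* Put $\varepsilon_{k+1}=0$ for $s^o$ and $\varepsilon_{k+1}=\eta_k$ for $s^c$. Let $d_j=\sum_{l=j+1}^{k+1}\varepsilon_lp_l$. Then $|d_j|\le\frac32p_{j+1}$, and (4.3) gives $\lambda_j=\eta_jd_j$.

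- At level $0$, we have $\varphi_0(s)+\varphi_0(t)\le T/16+\frac32p_2$. So $F_0\le-\sigma_0T/32$.
- For $1\le j<k$, we have $\big||\lambda_j|-p_{j+1}\big|=|d_{j+1}|\le\frac32p_{j+2}$. So $F_j\le-\sigma_jp_{j+2}/2$.
- At $s^o$, we have $\lambda_k=0$ and $F_k=p_{k+1}-2p_{k+2}>0$. The best option is $o_k$.
- At $s^c$, we have $\lambda_k=p_{k+1}$ and $F_k=-2p_{k+2}$. The best option is $c_k^+$.

In every case $|F_j|\ge p_{k+2}/2=qL/2$. $\square$

We can now define $\xi$. If $t$ is not central, let $\xi(\cdot,t)=0$. If $t$ is central, let $\xi(\cdot,t)$ be the $\{0,\delta\}$-valued function for which $\xi(s+1,t)-\xi(s,t)$ equals $\delta$ at each $s^o$, equals $-\delta$ at each $s^c$, and is $0$ elsewhere. It exists because the test points alternate.

## 4.2 The Lower Bound for Any Auction That Realizes the Ladder

Given valuations $(u_s)_{s\in\mathbb Z_T}$ and $(w_t)_{t\in\mathbb Z_T}$, write
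$$W_{s,t}(A)=u_s(A_1)+w_t(A_2),\qquad R_{s,t}(A)=\max W_{s,t}-W_{s,t}(A),\qquad \Psi_{s,t}=W_{s,t}-W_{s-1,t-1}.$$
Given a good $g^*$, let $\chi(A)=1$ if $g^*\in A_1$, and $\chi(A)=0$ otherwise. We extend all these functions to random allocations by taking expectations.

We say that $(u,w,g^*)$ *realizes the ladder* if some allocations, called *legal*, can be identified one-to-one with the paths so that, for all $s,t$:

- **(R1)** For legal $a$, the difference $W_{s,t}(a)-z_{s,t}(a)$ does not depend on $a$.
- **(R2)** For illegal $A$, $R_{s,t}(A)\ge H/2$.
- **(R3)** For all $A$, $|\Psi_{s,t}(A)|\le3\sigma_0$.
- **(R4)** For legal $a$, $\chi(a)=1$ if $a_k=o_k$, and $\chi(a)=0$ if $a_k=c_k^+$.

In particular, $a^*(s,t)$ maximizes $W_{s,t}$.

**Lemma 4.5.** *Let $(u,w,g^*)$ realize the ladder. Let $s,t$ be independent and uniform, and let the players' values be $u_s+\xi(s,t)\chi$ and $w_t$. Let $x(s,t)$ be the random allocation in a Bayesian Nash equilibrium of any mechanism. Then $R_{s,t}(x(s,t))>2L$ for some $(s,t)$.*

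*Proof.* Suppose that $R_{s,t}(x(s,t))\le2L$ for all $(s,t)$.

**The incentive constraints.** Let $U_1(s)$ be player 1's expected equilibrium utility at signal $s$. At signal $s+1$ he can imitate signal $s$. His expected price is then the same as at $s$, because the signals are independent. Hence
$$U_1(s+1)-U_1(s)\ \ge\ \frac1T\sum_t\Big[(u_{s+1}-u_s)(x(s,t))+\big(\xi(s+1,t)-\xi(s,t)\big)\,\chi(x(s,t))\Big].$$
Sum this over $s\in\mathbb Z_T$, so that the left side vanishes. Do the same for player 2, and add the results. We get
$$E:=\sum_{s,t}\big(\xi(s+1,t)-\xi(s,t)\big)\,\chi(x(s,t))\ \le\ -\sum_{s,t}\Psi_{s,t}\big(x(s-1,t-1)\big).$$
Also $\Psi_{s,t}(a^*(s,t))\ge\max W_{s,t}-\max W_{s-1,t-1}$, and the right side of this inequality sums to zero. Therefore
$$E\ \le\ \sum_{s,t}\Big[\Psi_{s,t}\big(a^*(s,t)\big)-\Psi_{s,t}\big(x(s-1,t-1)\big)\Big]. \tag{4.4}$$

**The left side of (4.4) is large.** At a test point, Claim 4.4, (R1) and (R2) show that every allocation other than $a^*$ has $R_{s,t}\ge qL/2$. By Markov's inequality, $x(s,t)\neq a^*$ with probability at most $4/q\le1/4$. By (R4), $\chi(x(s^o,t))\ge3/4$ and $\chi(x(s^c,t))\le1/4$. Thus
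$$E\ \ge\ \frac T{32}\cdot2^{k-1}\cdot\frac\delta2\ =\ 1024\,Tk^2L. \tag{4.5}$$

**The right side of (4.4) is smaller.** Fix $(s,t)$ and draw $A$ from $x(s-1,t-1)$. By (R3), $\mathbb E\,R_{s,t}(A)\le2L+6\sigma_0\le3L$. The outcome $A=a^*$ contributes nothing to (4.4). We distinguish two further cases.

**Case (1): $A$ is illegal.** By (R2), this has probability at most $6L/H$. By (R3), the difference $\Psi_{s,t}(a^*)-\Psi_{s,t}(A)$ is at most $6\sigma_0$. Over all $(s,t)$, this case contributes at most $36T^2\sigma_0L/H\le TL$.

**Case (2): $A$ is a path that first differs from $a^*$ at level $j$.** This requires $s\in X_j(t)$, and has probability at most $\min\{1,3L/|F_j|\}$.

By (R1), $\Psi_{s,t}(a^*)-\Psi_{s,t}(A)$ is the difference between the changes in the two paths' scores. Levels before $j$ cancel, and each level $l\ge j$ contributes at most $8\sigma_l$. By Claim 4.3, level $j$ itself contributes nothing if $j\ge1$ and $t$ is regular.

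Let $b_j(t)=0$ in that situation, and $b_j(t)=1$ otherwise. The difference is then at most $8\sigma_j(b_j(t)+2/q)$. By Claim 4.2, the total contribution of Case (2) is at most
$$\sum_{j=0}^k960\cdot4^jk^2L\sum_t\Big(b_j(t)+\frac2q\Big).$$
The term $j=0$ is at most $1000\,Tk^2L$. For $j\ge1$, the inner sum is at most $20kT/q$. Since $q=8^k$, these terms together are at most $25600\,k\,2^{-k}\cdot Tk^2L\le Tk^2L$.

So the right side of (4.4) is at most $1002\,Tk^2L$. This contradicts (4.5). $\square$

The lemma is unaffected by extra players who value everything at $0$: the goods they receive count as unassigned. Extra worthless goods can likewise be ignored.

Finally, for every $\zeta\in[0,\delta]$, the loss of $A$ under the values $(u_s+\zeta\chi,\,w_t)$ is at least $R_{s,t}(A)-\delta$. Since $\delta\le L$, an expected value of $R_{s,t}$ above $2L$ gives an expected loss above
$$L=\frac{2^k\delta}{2^{17}k^2}. \tag{4.6}$$

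**Lemma 4.6.** *Let $(u,w,g^*)$ realize the ladder, and let $M$ be finite. Put $K_1^s=\{u_s,\,u_s+\delta\chi\}$ and $K_2^t=\{w_t\}$, and give any other players the candidate set $\{0\}$. Then, for some $s,t$, some undominated profile has expected loss above $L$ for both candidate valuations.*

*Proof.* We first observe that, for a finite candidate set $K_i$ and any pure strategy $v_i$, some mixture of undominated strategies is at least as good as $v_i$.

Indeed, the mixed strategies at least as good as $v_i$ form a non-empty compact set. Choose one that maximizes the sum of the expected utilities over all $\theta_i\in K_i$ and all pure strategies of the opponents. If its support contained a dominated strategy, replacing that strategy by one that dominates it would increase the sum.

Fix an undominated strategy for each player other than 1 and 2. Consider the Bayesian game of Lemma 4.5, with signal $s$ restricted to $\mathsf{UD}_1(K_1^s)$ and signal $t$ restricted to $\mathsf{UD}_2(K_2^t)$. This finite game has a mixed equilibrium, by Nash's theorem.

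For every $t$, player 1's valuation $u_s+\xi(s,t)\chi$ lies in $K_1^s$. So, by the observation, no excluded strategy is a profitable deviation for him. The same holds for player 2. The equilibrium is therefore also an equilibrium of the unrestricted game between these two players.

Lemma 4.5 gives $(s,t)$ at which the expected value of $R_{s,t}$ exceeds $2L$. The same is then true for some pure profile in the support of the equilibrium at $(s,t)$, and this profile is undominated. Now apply (4.6). $\square$

## 4.3 Realizing the Ladder with Category Valuations

The goods are the $m_0=5k+2$ options.

- Player 2 has the categories $G_0,\dots,G_k$, each with quota $1$. His weights are $2H+\beta_g(t)$.
- For $1\le j\le k$, player 1 has a category $D_j$ consisting of $o_j$ and the continuing options of level $j-1$. Its quota is $|D_j|-1$. Every other good is a category by itself, with quota $1$. His weights are $H-\alpha_g(s)$.

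By (4.1), all weights are positive. Identify a path $a$ with the allocation that gives $a_0,\dots,a_k$ to player 2 and all other goods to player 1. Let $g^*=c_k^+$. This good is a category by itself for player 1, so adding $\delta\chi$ to his valuation just raises its weight by $\delta$.

**Claim 4.7.** *These valuations realize the ladder.*

*Proof.* A choice of one good from each level is a path exactly when it meets every $D_j$. Equivalently, the remaining goods respect player 1's quotas. So every good counts toward its owner's value in a legal allocation, and
$$W_{s,t}(a)=(m_0+k+1)H-\sum_g\alpha_g(s)+z_{s,t}(a).$$
This proves (R1).

In an arbitrary allocation, let $\ell_i$ be the number of goods that count toward player $i$'s value. Then $\ell_2\le k+1$ and $\ell_1+\ell_2\le m_0$. Hence $\ell_1+2\ell_2\le m_0+k+1$.

Equality holds only if every good counts and player 2 has one good from each level, that is, only for legal allocations. By (4.1), the welfare is within $H/4$ of $(\ell_1+2\ell_2)H$. This proves (R2).

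Each valuation is a maximum of sums of weights, so (4.1) gives (R3). Property (R4) is immediate. $\square$

Given $m\ge152$, take $k=\lfloor(m-2)/5\rfloor\ge30$ and let the remaining goods be worthless. Then $2^k/(2^{17}k^2)\ge\Lambda_m$, and all weights are at most $3H\le2^{O(m^2)}\delta$. After rescaling, Theorem 2 follows from Lemma 4.5 and (4.6), and Theorem 1 follows from Lemma 4.6. ∎

# 5 Proof of Theorem 3 and Proposition 4

## 5.1 Proof of Theorem 3(b)

Let $f\in\mathcal V$ be a non-additive valuation on $h$ goods. There are two goods $g_1,g_2$ and a set $S_0$ containing neither, such that
$$\gamma:=f(S_0\cup\{g_1,g_2\})-f(S_0\cup\{g_1\})-f(S_0\cup\{g_2\})+f(S_0)\ne0 .$$
We use copies of $f$ to realize the ladder.

**Paths as bit strings.** Introduce a bit $x_{0,2}$, and bits $x_{j,1},\dots,x_{j,4}$ for each $1\le j\le k$. Write $x_{j,0}=1$ and $x_{j,5}=x_{j-1,2}$. Impose the constraints
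$$x_{j,1}\ge x_{j,2}\ge x_{j,3}\ge x_{j,4}\ge x_{j,5}\qquad(1\le j\le k). \tag{5.1}$$

List the options of level $j\ge1$ in the order $c_j^-,c_j^+,o_j,e_j^-,e_j^+$. For the $i$-th of them, $g$, put $I_g=x_{j,i-1}-x_{j,i}$. Also put $I_{c_0}=1-x_{0,2}$ and $I_{o_0}=x_{0,2}$.

The strings satisfying (5.1) correspond one-to-one to the paths. Level $j\ge1$ is reached exactly when $x_{j,5}=0$. In that case exactly one $I_g$ of that level equals $1$, and it names $a_j$. Otherwise all bits of the level equal $1$.

The score of the path is $\sum_gz(g)I_g$. Moreover, $x_{k,2}=1$ if $a_k=o_k$, and $x_{k,2}=0$ if $a_k=c_k^+$.

**A penalty of the right sign.** If $\gamma>0$, let
$$\Pi=\sum y(1-x),$$
where the sum is over the inequalities $x\ge y$ in (5.1). If $\gamma<0$, give every bit $x$ a twin bit $\bar x$, and let
$$\Pi=\sum_x(1-x-\bar x+2x\bar x)+\sum y\,\bar x ,$$
where the second sum is over the same inequalities.

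In both cases $\Pi$ takes non-negative integer values. It vanishes exactly when (5.1) holds and each twin, if present, is the complement of its bit. Every quadratic coefficient of $-\Pi$ has the sign of $\gamma$.

**The valuations.** Create one good for each bit, twins included. The bit is $1$ when player 1 gets the good. Add $h-2$ *auxiliary* goods, which stand for the goods of $f$ other than $g_1,g_2$. This makes at most $8k+h$ goods.

Suppose that the auxiliary goods held by player 1 are exactly those of $S_0$. Then the copy of $f$ that places $g_1,g_2$ on the bits $x,y$ has value $\gamma xy$ plus an affine function of $x,y$. So some non-negative combination $\Phi\in\mathcal V$ of such copies satisfies, under this supposition,
$$\Phi=-H\,\Pi+\sum_x\mu_xx+\text{constant}$$
for suitable numbers $\mu_x$.

Let $I_{g,x}$ be the coefficient of $x$ in $I_g$, and let $N$ be a large number.

- The valuation $u_s$ is $\Phi$ plus an additive valuation. The latter has weight $N-\mu_x+\sum_gI_{g,x}\alpha_g(s)$ on each bit $x$, weight $N$ on the auxiliary goods in $S_0$, and weight $0$ on the other auxiliary goods.
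- The valuation $w_t$ is additive. It has weight $N-\sum_gI_{g,x}\beta_g(t)$ on each bit $x$, weight $N$ on the auxiliary goods outside $S_0$, and weight $0$ on those in $S_0$.

For large $N$ all weights are non-negative. So $u_s$, $w_t$ and $u_s+\delta\chi$ belong to $\mathcal V$, where $g^*$ is the good of the bit $x_{k,2}$.

**Verification.** Call an allocation *full* if every bit good goes to player 1 or 2, and every auxiliary good goes to the player with weight $N$ on it. On full allocations,
$$W_{s,t}=\sum_gz(g)I_g-H\,\Pi+(\text{a term depending only on }s,t).$$
Let the legal allocations be the full ones with $\Pi=0$. Then (R1) and (R4) hold.

By (4.1), $|\sum_gz(g)I_g|\le H/4$ on every string. Hence a full allocation with $\Pi\ge1$ has $R_{s,t}\ge H/2$. In an allocation that is not full, the coefficient of $N$ in the welfare is smaller by at least one. So it too has $R_{s,t}\ge H/2$ once $N$ is large. This proves (R2).

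The linear part of each $I_g$ lies in $[-1,1]$ on every string, so (4.1) gives (R3).

Now take $k=\lfloor(m-h)/8\rfloor$, which is at least $30$ for large $m$. Add worthless goods and rescale. Only finitely many valuations occur, so some $B$ bounds them all. Lemma 4.6 gives a loss above $2^k\delta/(2^{17}k^2)$, which proves Theorem 3(b). ∎

## 5.2 Proof of Proposition 4 and Theorem 3(a)

The undominated report of [CMZ14a] has errors that climb by $\delta$ from one bundle to the next. We show that much larger jumps can be removed. This argument is included for completeness; the undominated strategies of VCG are studied in detail in [CMZ14d].

Run VCG separately on each block. A player reports a multiple of $\delta$ in $[0,B]$ for each non-empty subset of the block, and $0$ for the empty set. Ties are broken by a fixed order on allocations.

Fix a player $i$ and a block. Choose one of his candidate valuations and round its values down to multiples of $\delta$, obtaining $\bar\theta$. Then $\theta_i(S)-\bar\theta(S)\in[-\delta,2\delta]$ for every $\theta_i\in K_i$. For a report $v_i$, let $e=v_i-\bar\theta$.

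Suppose that the subsets of the block split into a non-empty *upper* family and a non-empty *lower* family, with $e(S)-e(S')\ge5\delta$ for all upper $S$ and lower $S'$. If $\varnothing$ is lower, decrease the report on all upper sets by $\delta$. Otherwise, increase it on all lower sets by $\delta$. The new report is valid, and $\sum_S|e(S)|$ decreases.

Fix any reports of the opponents. Either the allocation and $i$'s price stay the same, or $i$ moves from an upper set to a lower set. In the second case, the welfare computed from the old reports falls by at most $\delta$. Up to a term he does not control, $i$'s utility is that welfare, minus $e(A_i)$, plus $(\theta_i-\bar\theta)(A_i)$. So it rises by at least $-\delta+5\delta-3\delta>0$, for every $\theta_i\in K_i$.

Repeat such moves in all blocks until none is possible, and call the result $\hat v_i$. In each block, consecutive values of $e$ now differ by at most $4\delta$, and $e(\varnothing)=0$. Hence
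$$|\hat v_i(S)-\theta_i(S)|\le4(2^r-1)\delta+2\delta\le2^{r+2}\delta$$
for every subset $S$ of a block and every $\theta_i\in K_i$.

If $v_i$ is undominated, then no move changed the allocation against any reports of the opponents, since otherwise $\hat v_i$ would dominate $v_i$. Replacing the reports one player at a time, we see that every $v\in\mathsf{UD}(K)$ yields the same allocation as $\hat v$.

That allocation is optimal for $\hat v$, so it loses at most $2n\cdot2^{r+2}\delta$ in each block. This proves Proposition 4. Taking $r=1$ and $b=m$ proves Theorem 3(a). ∎
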